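# Recovering Beliefs and Recursive Preferences from Portfolio Choice under Transaction Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a frictionless Black–Scholes market, the optimal policy of an Epstein–Zin agent consists of two constants. These cannot determine the four parameters of the agent: the perceived drift, the risk aversion $R$, the elasticity of intertemporal complementarity $S$ and the discount rate.

We show that known proportional transaction costs remove this indeterminacy. We consider agents who perceive a non-zero risk premium, whose $R$ and $S$ lie on the same side of one, and whose problem is well posed. For them the optimal policy determines all four parameters.

Our main result concerns just four numbers, the two trading boundaries and the consumption rates there. They determine the agent at every level of costs if $S<1$, or if the no-transaction region contains a short, fully invested or leveraged position. In the remaining case they do so among agents with non-negative effective impatience rate, provided that the ask price is at most nine times the bid. Some bound on costs is needed: for certain very large costs, two different such agents share all four numbers.

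## 1 Introduction

In the investment-consumption problem of Merton [14], the agent's beliefs and preferences are given and the agent's behaviour is derived. An observer faces the opposite task. This task is especially relevant for the recursive preferences of Epstein and Zin [7], whose purpose is to separate attitudes to risk from attitudes to the timing of consumption.

In Merton's market the separation cannot be observed. Suppose the interest rate $r$ and the volatility $\sigma$ are known. An agent with perceived drift $\mu$, risk aversion $R$, elasticity of intertemporal substitution $1/S$ and discount rate $\delta$ invests and consumes the constant fractions of wealth

$$
q_M=\frac{\mu-r}{R\sigma^2},\qquad m_M=\frac{\delta}{S}-\frac{1-S}{S}\Big(r+\frac{(\mu-r)^2}{2R\sigma^2}\Big),
$$

see Svensson [16]. Each policy is therefore shared by a two-parameter family of agents, which contains agents with additive utility ($R=S$). This is the portfolio form of the irrelevance result of Kocherlakota [12].

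The inverse Merton problem has been studied in frictionless markets, where information comes from the variation of behaviour with wealth, time or the state of the economy. For additive utility see Black [1], He and Huang [8], Dybvig and Rogers [6], Cuoco and Zapatero [4] and Cox et al [3]. For recursive utility see Wang [17]. Schmidt and Toda [15] infer the sign of $1-S$ from the response of consumption to bad news.

The literature on transaction costs has concentrated on the forward problem. Davis and Norman [5] showed that an additive agent keeps the risky fraction of wealth in an interval. Choi et al [2] and Hobson et al [10] reduced that problem to a first order equation. Melnyk et al [13] treated Epstein–Zin utility for small costs.

Our starting point is Herdegen, Hobson and Tse [9], who solved the Epstein–Zin problem for all costs in terms of the *shadow fraction of wealth*. In their solution the Merton ratio splits into a purchase and a sale boundary, and each boundary has its own consumption rate. There are now four observable numbers and four unknown parameters. We ask whether the numbers determine the parameters. To our knowledge this question has not been considered before.

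Call an agent *regular* if $R,S<1$ or $R,S>1$; this is the class treated in [9]. We always assume $\mu\ne r$. Our contributions are the following.

1. First, among regular agents with a well-posed problem, the four numbers determine $(\mu,R,S,\delta)$ at all costs if $S<1$, or if the sale boundary lies outside $(0,1)$. In the remaining case they do so among agents with $\delta+r(S-1)\geq0$, if the ask-bid ratio is at most $9$. Among those who also have $R\geq3/2$, no bound on costs is needed (Theorem 4.3).
2. Second, the restriction in the last case cannot simply be dropped. At certain very large costs, two regular agents with $\delta+r(S-1)>0$ have the same four numbers (Theorem 4.6).
3. Third, the full optimal policy identifies a regular agent at every level of costs (Theorem 4.7). Thus any positive transaction cost ends the observational equivalence of recursive and additive utility.
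4. Fourth, we characterise the quadruples that the free boundary problem can produce. At the level of that problem, the two boundaries and one consumption rate are compatible with every $S$, while the second rate confines $1/S$ to an explicit interval (Proposition 4.1 and Theorem 4.2).

Section 2 recalls the forward problem. Section 3 reduces the inverse problem to one scalar equation, and Section 4 states the results. Section 5 concludes. The proofs are in the appendices.

## 2 The problem with friction

The bank account pays interest at rate $r\in\mathbb R$. The risky asset $Y$ has volatility $\sigma>0$, and the agent believes it to be a geometric Brownian motion with drift $\mu$. It is bought at $\gamma^\uparrow Y$ and sold at $Y/\gamma^\downarrow$, where $\gamma^\uparrow,\gamma^\downarrow\geq1$.

**Standing Assumption.** The observer knows $r,\sigma,\gamma^\uparrow,\gamma^\downarrow$, and $\xi:=\gamma^\uparrow\gamma^\downarrow>1$.

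A *type* is a vector $(\mu,R,S,\delta)$ with $\mu\neq r$, $R,S>0$ and $\delta\in\mathbb R$. It is *regular* if $(1-R)(1-S)>0$. An agent of regular type holds cash $X$ and $\Phi$ shares, consumes at rate $C$, stays solvent, and maximises $V_0$, where

$$
V_t=\mathbb E\Big[\int_t^\infty e^{-\delta u}\frac{C_u^{1-S}}{1-S}\big((1-R)V_u\big)^{\frac{S-R}{1-R}}du\,\Big|\,\mathcal F_t\Big].
$$

The utility process and the admissible strategies are those of [9, Sections 2 and 4]. Set

$$
\lambda=\frac{\mu-r}{\sigma},\qquad \alpha=\delta-r(1-S),\qquad k=\frac{1-S}{S},\qquad D=\frac{k\sigma^2}{2},\qquad \pi(q)=q(1-q),
$$

$$
m(q)=\frac{\alpha}{S}-k\lambda\sigma q+RDq^2,\qquad \ell(q)=m(q)+D\pi(q).
$$

The constant $\alpha$ is the *effective impatience rate*. If $m$ has at most one zero, put $\bar\xi=1$. Otherwise let $\log\bar\xi$ be the integral of $-m/(\pi\ell)$ between the zeros of $m$, with $\bar\xi=\infty$ if the integral does not converge absolutely.

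**Theorem 2.1** ([9, Propositions 5.3 and 5.19, Corollary 5.4, Theorems 5.13 and 5.18]). *For a regular type, the problem is well posed if and only if*

- *$R<1$, $m(0)>0$, $m(1)>0$ and $\xi>\bar\xi$, or*
- *$R>1$, $m(q_M)>0$ and $\xi<\bar\xi$.*

*In that case there is an interval $[q_*,q^*]$ containing $q_M$ but not $0$, and there are positive $C^1$ functions $n,\kappa$ on it with the following properties. We have $n=m$ at both endpoints, and $\kappa$ decreases from $\gamma^\uparrow$ to $1/\gamma^\downarrow$. For $q\ne1$ we have $n\neq\ell$ and*

$$
n'=\frac{kn}{1-q}\,\frac{m-n}{\ell-n},\qquad \frac{\kappa'}{\kappa}=\frac1\pi\,\frac{m-n}{\ell-n}.
$$

*It is optimal to trade minimally so as to keep the shadow fraction of wealth $Q=\frac{\Phi Y\kappa(Q)}{X+\Phi Y\kappa(Q)}$ in $[q_*,q^*]$, and to consume $C=n(Q)(X+\Phi Y\kappa(Q))$.*

We work with $G=(n-m)/D$, whose equation makes sense for all types, including those with $S=1$. For $\pi(q)\ne0$ and $G/\pi(q)<1$, define

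$$
\varphi(q,G)=\frac1{\pi(q)-G}-\frac1{\pi(q)} .
$$

This is strictly increasing in $G$ and vanishes at $G=0$.

**Definition 2.2.** A *solution* for a type consists of an interval $[q_*,q^*]$ containing $q_M$ but not $0$, and a continuous function $G\geq0$ on it, such that:

(i) $G(q_*)=G(q^*)=0$ and $n:=m+DG>0$;

(ii) for $q\ne1$, $G$ is $C^1$, $G/\pi<1$ and $G'=2R(q_M-q)-\frac{2}{\sigma^2}\,n\,q\,\varphi(q,G)$;

(iii) $\int_{q_*}^{q^*}\varphi(q,G(q))\,dq=\log\xi$.

**Proposition 2.3.** *A type has at most one solution. A regular type has a solution if and only if its problem is well posed, and the solution is then the one in Theorem 2.1.*

For regular types, therefore, statements about solutions are statements about optimal behaviour. For other types they concern the free boundary problem only.

## 3 Inverse problem: notation and heuristics

### 3.1 The observations

Let $p_*$ and $p^*$ be the values of $\Phi Y/(X+\Phi Y)$ at which the agent buys and sells. Let $c_*$ and $c^*$ be the values of $C/(X+\Phi Y)$ there. At these boundaries the shadow price is the ask and the bid respectively, so

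$$
(q_*,n_*)=\frac{(\gamma^\uparrow p_*,\;c_*)}{1+(\gamma^\uparrow-1)p_*},\qquad
(q^*,n^*)=\frac{(p^*,\;\gamma^\downarrow c^*)}{\gamma^\downarrow-(\gamma^\downarrow-1)p^*},
$$

where $n_*=n(q_*)$ and $n^*=n(q^*)$. These invertible relations do not involve the type.

**Definition 3.1.** The *signature* of a type which has a solution is $(q_*,q^*,n_*,n^*)$.

Small costs suggest why the signature should suffice. The location of the interval approximates $q_M$. Its width satisfies $(q^*-q_*)^3\sim 6q_M^2(1-q_M)^2R^{-1}\log\xi$ when $q_M\neq1$, see Janeček and Shreve [11] and [9, Proposition 7.1]. This gives $R$ and hence $\mu$. The ratio $n_*/n^*$ gives $S$ by (4.2) below, and the level of consumption then gives $\delta$.

The expansion is not uniform in the type. So this reasoning does not prove uniqueness at any fixed cost, and we shall not use it.

### 3.2 Reduction to one unknown

To treat long and short positions together, put $v=|q|$, and let $[a,b]$ be the range of $v$. We regard all functions as functions of $v$. Thus $\pi=v(1-v)$ for long positions and $\pi=-v(1+v)$ for short positions. Write

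$$
\nu=\frac{2n}{\sigma^2},\qquad w=b-a,\qquad x=\frac{v-a}{w},\qquad \omega=(v-a)(b-v),\qquad \Lambda=\log\frac{\nu_a}{\nu_b},
$$

where $\nu_a=\nu(a)$ and $\nu_b=\nu(b)$. The signature determines $a,b,\nu_a,\nu_b$.

Given a solution, define

$$
s(v)=\int_a^v u\,\varphi(u,G(u))\,du,\qquad z=s(b).
$$

By (ii), $G'=2R(|q_M|-v)-\nu s'$ and $\nu'=-k\nu s'$. Hence $\nu=\nu_ae^{-ks}$ and $k=\Lambda/z$.

The number $z$ will be our single unknown. For a regular type, the marginal certainty equivalent of cash is $n^{-1/k}$, and $e^z$ is the ratio of its values at the two boundaries. Put

$$
f_z(s)=\nu_a\int_0^s e^{-\Lambda\min(u/z,1)}du,\qquad \zeta=f_z(z),\qquad P=\zeta x+R\omega .
$$

For $t>0$ we have the scaling relation

$$
f_{tz}(s)=t f_z(s/t). \tag{3.1}
$$

In particular $\zeta=zf_1(1)$. The function $f_z$ is concave if $\Lambda\geq0$ and convex if $\Lambda\le0$.

The sum $G+f_z(s)$ has derivative $2R(|q_M|-v)$ and takes the values $0$ and $\zeta$ at the endpoints. It therefore equals $P$, and $|q_M|$ is the vertex

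$$
v_M=\frac{a+b}2+\frac{\zeta}{2Rw}.
$$

The condition $v_M\le b$ reads $R\geq\zeta/w^2$. So $s$ solves the initial value problem

$$
s(a)=0,\qquad s'=v\,\varphi(v,G^+)\ \text{ where }\pi\neq0,\qquad G=P-f_z(s), \tag{3.2}
$$

and $s(b)=z$. Solutions of (3.2) are always required to be continuous on $[a,b]$, with $G<\pi$ wherever $\pi>0$.

For each $z$ we shall choose $R$ so that $s(b)=z$. Condition (iii) then becomes $T(z)=\log\xi$, where

$$
T(z):=\int_a^b\frac{s'(v)}{v}\,dv=\frac zb+\int_a^b\frac{s(v)}{v^2}\,dv. \tag{3.3}
$$

The type is identified if $T$ is strictly increasing. This is not automatic. The total mass of $ds$ grows with $z$, but the mass may also move to the right, where the weight $1/v$ is smaller.

## 4 Inverse problem: rigorous statements

### 4.1 Attainable signatures

If $\pi(a)\le0$, put $\bar z=\int_a^b v/|\pi|\,dv$ and $\bar T=\int_a^b 1/|\pi|\,dv$. Otherwise put $\bar z=\bar T=\infty$.

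Call $[q_*,q^*]$ *admissible* if $q_*<q^*$, $q_*q^*>0$ and $\log\xi<\bar T$. The last condition is void unless the interval is disjoint from $[0,1]$, in which case it expresses $p_*<p^*$.

**Proposition 4.1.** *Let $q_*<q^*$ have the same strict sign, and let $n_*,n^*>0$.*

*(a) For $z\in(0,\bar z)$ there is exactly one $R=R(z)\geq\zeta/w^2$ for which (3.2) has a solution with $s(b)=z$. For $z\geq\bar z$ there is none.*

*(b) $T$ is continuous in $(\nu_a,\nu_b,z)$ and satisfies $z/b<T(z)<z/a$. It maps $(0,\bar z)$ onto $(0,\bar T)$.*

*(c) The types with signature $(q_*,q^*,n_*,n^*)$ correspond bijectively to the roots $z>-\Lambda$ of $T(z)=\log\xi$. The correspondence is*

$$
\begin{gathered}
R=R(z),\qquad S=\frac{z}{z+\Lambda},\qquad \mu=r+\operatorname{sgn}(q^*)R\sigma^2v_M,\\
\delta=Sn_*+(1-S)\big(r+(\mu-r)q_*-\tfrac12R\sigma^2q_*^2\big).
\end{gathered}\tag{4.1}
$$

**Theorem 4.2.** *(a) The interval of every signature is admissible. For each type with that signature there is $\bar q\in(q_*,q^*)$ such that*

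$$
\frac1S=1+\frac{\log(n_*/n^*)}{\bar q\,\log\xi}. \tag{4.2}
$$

*(b) Let $[q_*,q^*]$ be admissible and $n_*,n^*>0$. Then $(q_*,q^*,n_*,n^*)$ is the signature of some type if $\Lambda\geq-a\log\xi$, and of no type if $\Lambda\le-b\log\xi$.*

*(c) Let $[q_*,q^*]$ be admissible, and prescribe a positive value for one of $n_*,n^*$. For every $S>0$, some type with this $S$ has a solution with the three prescribed numbers.*

The types in (b) and (c) need not be regular. Formula (4.2) is an integrated form of the identity $n'/n=kq\kappa'/\kappa$ of [9]. It shows that the signature always reveals the sign of $1-S$.

### 4.2 Identification from four numbers

**Theorem 4.3.** *Two types with the same signature are equal in each of the following cases.*

*(a) $q^*\geq1$ or $q^*<0$.*

*(b) $0<q^*<1$ and $n^*\le n_*$, so that both types have $S\le1$.*

*(c) $0<q^*<1$ and $n^*>n_*$, so that both types have $S>1$, and each type satisfies $R\geq1$, $\alpha\geq0$ and at least one of*

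$$
\xi\le9,\qquad R\geq1+\frac{S-1}{2S},\qquad \lambda\geq\frac\sigma2. \tag{4.3}
$$

If $S>1$ and $r,\delta\geq0$, then $\alpha\geq0$. This gives the following consequence.

**Corollary 4.4.** *Let $r\geq0$ and $\xi\le9$. The map $(\mu,R,S,\delta)\mapsto(p_*,p^*,c_*,c^*)$ is injective on the regular types with $\delta\geq0$ whose problem is well posed.*

**Remark 4.5.** (a) The second condition in (4.3) holds whenever $R\geq3/2$, and also for additive agents with $R=S>1$.

(b) In cases (a) and (b) of Theorem 4.3 we prove that $T$ is strictly increasing on $(0,\bar z)$. The type can then be computed by two nested bisections, one for $R(z)$ and one for $z$.

(c) The hypotheses in case (c) serve only to ensure $qn'\le2n$. This inequality was introduced in [9, Lemma C.1] for comparative statics in $R$. The explicit sufficient conditions there are $\alpha>0$ together with $R\geq2$ or $\lambda\geq\sigma/2$. Lemma B.4 extends them.

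### 4.3 Failure of identification, and the full policy

**Theorem 4.6.** *For any $r$ and $\sigma$ there is a cost level $\xi>9$ at which two distinct types with $R>1$, $S>1$ and $\alpha>0$ have well-posed problems and the same signature.*

The two agents can still be told apart by their consumption inside the no-transaction region.

**Theorem 4.7.** *Let $\xi>1$ be arbitrary. Suppose two regular types with well-posed problems have the same $p_*$ and $p^*$. Suppose also that their optimal consumption rates per unit of wealth agree as functions of $p\in[p_*,p^*]$. Then the types are equal.*

## 5 Concluding remarks

Transaction costs double the number of constants that describe behaviour at the times of trade. Under the conditions of Theorem 4.3, these four constants separate beliefs, risk aversion, intertemporal substitution and impatience.

The results assume exact observations. By (4.2), $n_*/n^*$ differs from one by a quantity of order $\log\xi$, so $S$ is hard to estimate from noisy data when costs are small.

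We have not found the smallest cost at which the conclusion of Theorem 4.6 holds. It exceeds $9$, and our construction uses very large costs. We have also not settled identification from four numbers when $S>1$, $0<q^*<1$ and $\alpha<0$.

## A Proofs for the reduction

We repeatedly use the following elementary comparison principle.

**(CP)** Let $y$ be continuous on an interval, differentiable off a finite set, and non-positive at the left endpoint. If $y'\le0$ wherever $y>0$, then $y\le0$ throughout.

Where $\pi<0$ we have $\varphi=G/(|\pi|(|\pi|+G))$. So for $G\geq0$,

$$
\varphi<\frac1{|\pi|},\qquad \lim_{G\to\infty}\varphi=\frac1{|\pi|},\qquad \varphi(v,tG)\le t\varphi(v,G)\quad(t\geq1). \tag{A.1}
$$

### A.1 The forward problem

*Proof of Proposition 2.3.* **Uniqueness.** For a solution, put $y=-k^{-1}\log n$ if $k\ne0$, and $y=(2R|q_M|v-Rv^2-G)/\nu$ if $k=0$. Then $y'=v\varphi(v,G)$, and for fixed $v$, $G$ is a strictly decreasing function of $y$.

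Take two solutions for one type, with $a_1\le a_2$. Then $a_2\le|q_M|\le b_1$ and $G_1(a_2)\geq G_2(a_2)$. Applying (CP) to $y_1-y_2$ gives $G_1\geq G_2$ on $[a_2,b_1\wedge b_2]$. Since $G_2$ decreases strictly to zero on $[|q_M|,b_2]$, we get $b_1\geq b_2$.

By (iii), $G_1=G_2$ on $[a_2,b_2]$ and $G_1=0$ elsewhere. By (ii), $G_1$ cannot vanish on an interval. So the solutions agree.

**Well-posedness gives a solution.** Take $n$ from Theorem 2.1 and $G=(n-m)/D$. Each component of $[q_*,q^*]\setminus\{1\}$ contains an endpoint, where $G=0$, and $G\neq\pi$ on the component. Hence $G/\pi<1$. Since $\varphi=-\kappa'/\kappa\geq0$, we have $G\geq0$. Properties (i)–(iii) follow.

**A solution gives well-posedness.** Let $G_0=-m/D$. Then $G=G_0+n/D$ and $\varphi(q,G_0)=-m/(\pi\ell)$.

Suppose $R,S<1$. Then $m$ is convex, has its minimum in $[q_*,q^*]$ and is positive at both endpoints. So $m>0$ off $(q_*,q^*)$, in particular at $0$. If $1\in(q_*,q^*)$, then $0\le G<\pi$ to the left of $1$ forces $G(1)=0$, so $m(1)=n(1)>0$. Between two zeros of $m$ we have $0<G_0<G$. Hence $\bar\xi<\xi$.

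Suppose $R,S>1$. Then $m$ is concave, and $m\geq n>0$ on $[q_*,q^*]$. This interval thus lies in the open interval $J$ between the zeros of $m$. We may assume $\bar\xi<\infty$. Then $\pi\ell$ has no zero in $J$. Also $J\neq(0,1)$, since otherwise $m/\ell$ would be constant and the integral would diverge.

So $1-G_0/\pi=\ell/(D\pi)$ has no zero in $J$, and it equals $1$ at an endpoint of $J$ outside $\{0,1\}$. Therefore $G_0/\pi<1$ and $\varphi(q,G_0)>0$ on $J$. As $G<G_0$, we get $\xi<\bar\xi$. ∎

### A.2 The shooting problem

**Lemma A.1.** *Let $z>0$ and $R\geq\zeta/w^2$. Problem (3.2) has a unique solution. It is non-decreasing in $R$, and continuous in $(\nu_a,\nu_b,z,R)$ in the uniform norm. Moreover, $G\geq0$ on $[a,v_M]$, $G>0$ on $(a,v_M]\cap\{\pi\ne0\}$, and $G$ is strictly decreasing on $[v_M,b]$.*

*Proof.* Where $\pi\neq0$, the equation is locally Lipschitz. A solution is non-decreasing, and it increases only while $f_z(s)<P$. So for $v\geq v_0$,

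$$
f_z(s(v))\le\max\Big\{f_z(s(v_0)),\ \max_{[v_0,v]}P\Big\}. \tag{A.2}
$$

Where $\pi>0$, we have $G'\to-\infty$ as $G\uparrow\pi$, locally uniformly in $v$. Hence $G$ cannot reach $\pi$. This gives existence unless $\pi$ vanishes at $1\in[a,b]$. In that case it gives a continuous solution on $[a,1]$ with $G(1)\le0$.

If $b>1$, continue as follows. Let $s_\epsilon$ equal $s(1)$ on $[1,1+\epsilon]$ and solve the equation afterwards. These functions increase as $\epsilon\downarrow0$ and satisfy (A.2) with $v_0=1$. Their limit is continuous at $1$, because $P(1)\le f_z(s(1))$. It solves the equation on $(1,b]$ by (A.1) and dominated convergence.

For two sets of parameters, write $f^{(i)}$ for the two functions $f_z$. Let $\nu_0>0$ bound their slopes from below, and put

$$
\epsilon=\big(\|P_1-P_2\|_\infty+\|f^{(1)}-f^{(2)}\|_{L^\infty[0,\infty)}\big)/\nu_0 .
$$

Wherever $s_2>s_1+\epsilon$ we have $G_2\le G_1$. By (CP) and symmetry, $\|s_1-s_2\|_\infty\le\epsilon$. This proves uniqueness and continuity. Monotonicity in $R$ follows from (CP) in the same way.

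By (A.2) with $v_0=a$, we have $G\geq0$ on $[a,v_M]$. Near any point of that interval with $\pi\neq0$, $G'\geq P'-LG$ for some constant $L$. Since $P'>0$ on $[a,v_M)$, this gives the strict positivity. Finally, $G'\le P'<0$ beyond $v_M$. ∎

In particular, if $s(b)=z$, that is $G(b)=0$, then $G\geq0$ on $[a,b]$ and $G>0$ on $(a,b)\cap\{\pi\neq0\}$.

*Proof of Proposition 4.1.* (a) By (A.1), $s(b)<\bar z$ always. So let $z<\bar z$.

Suppose first that $\pi(b)=0$, so $b=1$. If $R=\zeta/w^2$, then $v_M=1$ and $0\le G<\pi$ on $[a,1)$, whence $G(1)=0$. If $R>\zeta/w^2$ and $G(1)=0$, then $G'\le P'$ and $P'(1)<0$ give $G\geq\epsilon(1-v)$ near $1$, for some $\epsilon>0$. Then $s'\geq vG/\pi^2$ is not integrable, which is impossible. So $R(z)=\zeta/w^2$.

Now suppose $\pi(b)\neq0$. At $R=\zeta/w^2$, Lemma A.1 gives $G(b)>0$, that is $s(b)<z$. We claim that $s(b)>z$ for large $R$.

- If $\pi(a)>0$, this follows from $f_z(s)>P-\pi$ at a fixed interior point where $\pi>0$.
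- If $\pi(a)\le0$ and $s(b)\le z$ for all $R$, then $G\to\infty$ on $(a,b)$ as $R\to\infty$. Fatou's lemma and (A.1) give $z\geq\bar z$, a contradiction.

By continuity, some $R$ gives $s(b)=z$.

Suppose $R_1<R_2$ both do. Since $G_i(b)=0$ and $G_2'(b)=P_2'(b)<P_1'(b)=G_1'(b)$, we have $G_2>G_1$ just to the left of $b$. There $s_2'>s_1'$, and so $s_2<s_1$. This contradicts monotonicity in $R$.

(b) When $\pi(b)\ne0$, the continuous function $s(b)-z$ changes sign strictly at $R(z)$. When $\pi(b)=0$, $R(z)$ is explicit. In both cases $R(z)$ is continuous in $(\nu_a,\nu_b,z)$. By Lemma A.1 and (3.3), so is $T$.

The bounds $z/b<T<z/a$ follow from (3.3). If $\bar z<\infty$, then (A.1) gives

$$
0<a(\bar T-T)\le\int_a^b v\Big(\frac1{|\pi|}-\varphi\Big)dv=\bar z-z. \tag{A.3}
$$

Together these bounds identify the range of $T$.

(c) Section 3.2 associates a root $z$ with each type that has the given signature. We have $z>-\Lambda$ because $k>-1$. The formulae (4.1) hold, the last one being $m(q_*)=n_*$.

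Conversely, take a root $z>-\Lambda$ and define a type by (4.1). Then $2m/\sigma^2=\nu_a-kP$, so

$$
\frac{2}{\sigma^2}(m+DG)=\nu_a-kf_z(s)=\nu_ae^{-ks}>0 .
$$

Hence $G$ is a solution with the given signature. Different roots give different solutions, and so different types by Proposition 2.3. ∎

*Proof of Theorem 4.2.* By Proposition 4.1(b), the equation $T(z)=\log\xi$ has a root exactly when $\log\xi<\bar T$. Every root lies in $(a\log\xi,b\log\xi)$. Parts (a) and (b) now follow from Proposition 4.1(c) and $k=\Lambda/z$.

For (c), let the unspecified consumption rate depend on $z$ in such a way that $\Lambda=kz$. Along this curve $T$ is continuous. It still satisfies $z/b<T<z/a$, and (A.3) when $\bar z<\infty$. So it takes the value $\log\xi$. As $k>-1$, the root satisfies $z>-\Lambda$. ∎

## B Proofs for the results on identification

Fix a signature, and always take $R=R(z)$. When comparing $z_1<z_2$ we write $t=z_2/z_1>1$. By (3.3),

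$$
s_2\geq s_1\text{ on }[a,b]\quad\Longrightarrow\quad T(z_2)>T(z_1). \tag{B.1}
$$

### B.1 Short, fully invested and leveraged positions

**Proposition B.1.** *If $\pi(b)\le0$, then $T$ is strictly increasing.*

*Proof.* We claim that $R_2\geq tR_1$. If $\pi(b)=0$, equality holds because $R=\zeta/w^2$.

Let $\pi(b)<0$, and suppose $R_2<tR_1$. Then $P_2-tP_1=(R_2-tR_1)\omega\le0$. Let $a'$ be the smallest point of $[a,b]$ with $\pi\le0$. Both $G_i$ vanish at $a'$, so (3.1) gives $s_2(a')\le ts_1(a')$.

On $(a',b]$, wherever $s_2>ts_1$ we have $G_2<tG_1$, and hence $s_2'\le ts_1'$ by (A.1). Thus (CP) gives $s_2\le ts_1$ on $[a',b]$.

On the other hand, $G_2-tG_1$ vanishes at $b$ with derivative $(tR_1-R_2)w>0$. Just to the left of $b$ we therefore have $G_2<tG_1$ and $s_2'<ts_1'$. Since $s_2(b)=ts_1(b)$, this gives $s_2>ts_1$ there. The contradiction proves the claim.

So $P_2\geq tP_1$. Wherever $s_2<s_1$, (3.1) yields

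$$
G_2\geq t\big(P_1-f_{z_1}(s_2/t)\big)\geq tG_1\geq G_1 .
$$

Now (CP) gives $s_2\geq s_1$, and (B.1) applies. ∎

### B.2 The linearised problem

For the rest of the paper the position is long and $0<a<b<1$. Put

$$
h=\pi-G>0,\qquad \eta=\frac G\pi\in[0,1),\qquad A=\frac{v}{h^2},\qquad I(v)=\exp\int_a^vA\nu\,du,\qquad Z=vs'.
$$

Then $A=v\,\partial_G\varphi$ and $s'=AG(1-\eta)$. We have $Z=v^2/h-v/(1-v)$ and $h'=1-2v-P'+\nu s'$. Differentiating $Z$ gives

$$
Z'+A\nu Z=A\big(2h-v(1-2v)+vP'-v(1-\eta)^2\big)=Av\,(P'+2v\eta-\eta^2). \tag{B.2}
$$

Without the positive part, equation (3.2) is $C^1$ in $s$ and in all parameters, and

$$
\partial_Rs(b)=I(b)^{-1}\int_a^bIA\omega\,dv>0 .
$$

Nearby solutions with $s(b)=z$ have $G>0$ in the interior, because $G'(a)>0>G'(b)$. By the implicit function theorem, $R$ and $T$ are therefore $C^1$ functions of $(a,b,\nu_a,\nu_b,z)$.

Let a dot denote $z\,\partial/\partial z$, and put $K=R-\dot R$ and $W=\dot s-s$. Then $\dot P=P-K\omega$. By (3.1), $z\,\partial_zf_z(s)=f_z(s)-s\nu$ for fixed $s$. Hence

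$$
\dot G=G-K\omega-\nu W,\qquad \dot s'=A\dot G. \tag{B.3}
$$

Subtracting $s'=AG(1-\eta)$ gives

$$
W'+A\nu W=A(G\eta-K\omega),\qquad W(a)=W(b)=0. \tag{B.4}
$$

From (B.4) and (3.3),

$$
K=\frac{\int_a^b IAG\eta\,dv}{\int_a^b IA\omega\,dv}>0,\qquad
\dot T=T+\int_a^b\frac W{v^2}dv=\int_a^b\frac{W+Z}{v^2}dv. \tag{B.5}
$$

### B.3 Long positions with $S\le1$

**Proposition B.2.** *If $\Lambda\geq0$, then $\dot T>0$ for all $z$.*

*Proof.* Put $d=b-v$ and $\rho=R-\zeta/w^2\in(0,R)$. Then

$$
P-\zeta=\rho\omega-(R-\rho)d^2,\qquad P'=2Rd-\rho w. \tag{B.6}
$$

**Step 1: $K\le\rho$.** Suppose not. Then $P-K\omega\le\zeta$ by (B.6). Concavity of $f_z$ gives $f_z(s)+\nu(z-s)\geq\zeta$. By (B.3), $\dot G\le-\nu(\dot s-z)$, so $I(\dot s-z)$ is non-increasing. But it equals $-z$ at $a$ and $0$ at $b$, a contradiction.

Since $G\geq P-\zeta$, Step 1 and (B.6) give

$$
K\omega-G\le(R-\rho)d^2. \tag{B.7}
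$$

**Step 2: a single crossing.** Let $U=W+Z$. By (B.2) and (B.4), $U(a)=U(b)=0$ and

$$
(IU)'=-IAvE,\qquad E:=\frac{K\omega}v-P'-v\eta(2-\eta).
$$

We have $E(a)=-P'(a)<0$ and $E(b)=\rho w>0$. We show that $E'>0$ at every zero of $E$.

At such a zero, (B.6) together with $\omega/v\le d$ and $w\le v+d$ gives

$$
\eta(2-\eta)+\frac{2(R-\rho)d}{v}\le\rho. \tag{B.8}
$$

Next we use $G'\le P'$, then $E=0$, then $\eta\le1$ and (B.7):

$$
\pi\eta'\le P'-\eta(1-2v)=\frac{K\omega}v-\eta(1-v\eta)\le\frac{K\omega-G}{v}\le\frac{(R-\rho)d^2}{v}.
$$

As $d<1-v$, this gives $v\eta'\le(R-\rho)d/v$. Also $(\omega/v)'=ab/v^2-1>-1$. Hence, by (B.8),

$$
\begin{aligned}
E'&=K(\omega/v)'+2R-\eta(2-\eta)-2(1-\eta)v\eta'\\
&\geq-\rho+2R-\eta(2-\eta)-2(R-\rho)d/v\ \geq\ 2(R-\rho)>0 .
\end{aligned}
$$

So $E$ changes sign exactly once, from negative to positive. Thus $IU$ first increases and then decreases, and it vanishes at both ends. Therefore $U>0$ on $(a,b)$, and $\dot T>0$ by (B.5). ∎

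### B.4 Long positions with $S>1$

**Proposition B.3.** *Let $\Lambda<0$, and suppose that the solution for $z_1$ satisfies $v\nu_1'\le2\nu_1$. Then $T(z_2)>T(z_1)$ for all $z_2>z_1$.*

*Proof.* We first show that

$$
f_{z_1}(s_1)+\nu_1(z_1-s_1)\geq\zeta_1x^2. \tag{B.9}
$$

Let $g=\nu_1/\nu_b\in(0,1]$. After multiplication by $|\Lambda|/(z_1\nu_b)$, (B.9) reads

$$
g-g\log g\geq1-(1-g(a))(1-x^2).
$$

Now $g\geq g(a)$. Since $\nu_1/v^2$ is non-increasing, also $g\geq(v/b)^2\geq x^2$. So the right side is at most $1-(1-g)^2=g+g(1-g)$, which is at most $g-g\log g$. This proves (B.9).

Write $P_2-P_1=(t-1)\zeta_1x^2+e\,\omega$ with $e$ constant, and suppose $e\le0$. Let $y=s_2-s_1-(t-1)z_1$. Convexity and (3.1) give

$$
f_{z_2}(s_2)\geq tf_{z_1}(s_1)+\nu_1(s_2-ts_1).
$$

By (B.9), therefore,

$$
G_2-G_1\le(t-1)\big[\zeta_1x^2-f_{z_1}(s_1)-\nu_1(z_1-s_1)\big]-\nu_1y\le-\nu_1y .
$$

Thus $y'=\frac{v}{h_1h_2}(G_2-G_1)\le-\frac{v\nu_1}{h_1h_2}\,y$. Since $y(a)<0$, we get $y(b)<0$, whereas $y(b)=0$.

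So $e>0$ and $P_2\geq P_1$. Convexity also gives $f_{z_2}\le f_{z_1}$ on $[0,\infty)$. By (CP), $s_2\geq s_1$, and (B.1) applies. ∎

For a type with $S>1$, put $j=-k\in(0,1)$, $\beta=\lambda/\sigma$ and $N=\nu/j$. Then

$$
N'=jNs',\qquad G=M-N,\qquad M:=M_0+2\beta v-Rv^2,\qquad M_0:=\frac{2\alpha}{jS\sigma^2}, \tag{B.10}
$$

and $P'=M'$.

**Lemma B.4.** *Suppose a type with $S>1$, $R\geq1$ and $\alpha\geq0$ has a solution with $0<a<b<1$. If one of the conditions (4.3) holds, then $v\nu'<2\nu$ on $[a,b]$.*

*Proof.* We have $v\nu'/\nu=jZ$ and $Z(a)=0$. Suppose that $jZ$ first reaches $2$ at $v_0$. We show that all three conditions fail.

At $v_0$ we have $Z'\geq0$ and $\nu Z=2N$. So (B.2) and (B.10) give

$$
0\le P'+2v_0\eta-\eta^2-\frac{2N}{v_0}=\eta(2-\eta)-2\beta-\frac{2M_0}{v_0}.
$$

Hence $2\beta+2M_0/v_0<1$. In particular $\lambda<\sigma/2$.

Next,

$$
h_0:=h(v_0)=N+v_0(1-2\beta)-M_0+(R-1)v_0^2>(R-1)v_0^2 .
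$$

Since $2/j=Z(v_0)<v_0^2/h_0$, we get $R<1+j/2$.

Finally, $h'\geq1-2\beta+2(R-1)v>0$. So $\varphi\geq1/h_0-1/\pi$ on $[a,v_0]$. On $(0,a]$ we have $1/h_0-1/\pi\le0$, because $a<\beta/R<1/2$ and $\pi(a)=h(a)\le h_0$. Moreover,

$$
\frac1{h_0}=\frac1{\pi(v_0)}+\frac{2}{jv_0^2}\geq\frac{2-v_0}{v_0^2(1-v_0)}.
$$

With $v_1=v_0/(10-9v_0)$ we obtain

$$
\log\xi\geq\int_{v_1}^{v_0}\Big(\frac1{h_0}-\frac1\pi\Big)dv\geq\frac{9(2-v_0)}{v_0(10-9v_0)}-\log10
=\frac92+\frac{9(3v_0-2)^2}{2v_0(10-9v_0)}-\log10 .
$$

Since $e^{9/2}>90$, it follows that $\xi>9$. ∎

*Proof of Theorem 4.3.* By Proposition 4.1(c), two distinct types with one signature give $z_1<z_2$ with $T(z_1)=T(z_2)$. Proposition B.1 excludes this in case (a), and Proposition B.2 in case (b). Lemma B.4 and Proposition B.3 exclude it in case (c). ∎

### B.5 The full policy

*Proof of Theorem 4.7.* The two types have the same signature. By Theorem 4.3(a) we may assume $0<q_*<q^*<1$.

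The policy gives $\chi=\log(C/X)$ as a function of $y=\log(\Phi Y/X)$. In terms of $v$,

$$
\chi=\log\frac{n}{1-v},\qquad y=\log\frac{v}{1-v}-\log\kappa .
$$

So $dy/dv=1/\pi+\varphi=1/h$, and

$$
\frac{d\chi}{dy}=v-\frac{G}{S(1-v)} .
$$

At either endpoint, the one-sided second derivative of $\chi$ is $\pi-vP'/S$. The policy therefore determines

$$
\frac{P'(a)+P'(b)}{S}=\frac{2\zeta}{wS}=\frac{2f_1(1)}{w}\,(z+\Lambda).
$$

Here $f_1(1)$, $w$ and $\Lambda$ depend only on the signature. This determines $z$, and (4.1) determines the type. ∎

## C Proof of the failure of identification

**Lemma C.1.** *Take $R=1$, $S=2$, $\alpha=0$ and $2\beta=1-\epsilon$. For all small $\epsilon>0$ there is a cost level at which this type has a solution with $0<a<b<1$ and $\dot T<0$.*

*Proof.* Below, $L$ denotes constants independent of $\epsilon$. In (B.10) we have $j=1/2$ and

$$
M=(1-\epsilon)v-v^2,\qquad h=\epsilon v+N,\qquad N'=\tfrac12Ns',\qquad s'=\frac vh-\frac1{1-v}.
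$$

**Step 1: the solution.** Solve in both directions from $N(1/2)=\epsilon^3$. While $0<N<M$ we have $0<s'<1/\epsilon$. So $N$ is increasing and $N\geq\epsilon^3e^{-1/\epsilon}$. It therefore meets $M$ at points $a$ and $b$ with $0<a<1/2<b<1$.

From $M(a)=N(a)$ we get $\epsilon^3e^{-1/\epsilon}\le a\le3\epsilon^3$. This is a solution for the cost level $e^T$, where

$$
T\le\int_a^b\frac{dv}{\epsilon v}=O(\epsilon^{-2}). \tag{C.1}
$$

We claim that $b\le63/64$ for small $\epsilon$. Otherwise $N\le M(b)<1/64$ and $h\le1/32$. On $[1/2,3/4]$ we then have

$$
(\epsilon\log N+N)'\geq\tfrac12hs'=\tfrac12\Big(v-\frac h{1-v}\Big)\geq\tfrac18 .
$$

Integration gives $\frac1{32}\le3\epsilon\log\frac1\epsilon+\frac1{64}$, which is false for small $\epsilon$.

**Step 2: the weights.** On $[a,1/2]$,

$$
A\nu\le vN/h^2\le\min(\epsilon/v,\,1/\epsilon).
$$

So $I\to1$ uniformly there as $\epsilon\to0$. Also $\epsilon^2vA=(\epsilon v/h)^2\le1$. Both $\epsilon^2vA$ and $\eta$ tend to $1$ uniformly on $[\epsilon,1/2]$.

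On $[1/2,b]$ we have $v/h\le s'+64$. Hence $A\nu\le h'/h+64$, and so $I\le Lh/\epsilon$. Therefore

$$
\int_{1/2}^bIA\,dv\le\frac L\epsilon\int_{1/2}^b(s'+64)\,dv\le\frac L\epsilon\Big(6\log\frac1\epsilon+64\Big)=o(\epsilon^{-2}). \tag{C.2}
$$

Note that $G\eta/v=(1-v)\eta^2$ and $\omega/v=(1-a/v)(b-v)$ both lie in $[0,1]$. Now (B.5) gives

$$
K=\frac{\int_0^{1/2}(1-v)\,dv}{\int_0^{1/2}(b-v)\,dv}+o(1)=\frac3{4b-1}+o(1).
$$

Thus $K$ is bounded, and $Kb\geq\frac{189}{188}-o(1)$.

**Step 3: the sign of $\dot T$.** Let $B=(G\eta-K\omega)/v$. Then $|B|\le L$ and $B\le1-K(1-a/v)(b-v)$. So there is $\theta\in(0,1/2)$, independent of small $\epsilon$, with $B\le-\theta$ on $[a/\theta,\theta]$. By (B.4),

$$
I(v)W(v)=\int_a^v I\,uA\,B\,du .
$$

On $[a,a/\theta]$ we have $h\geq h(a)\geq a/2$, so the integrand is bounded. On $[a/\theta,\theta]$ it is negative. On $[\epsilon,\theta]$ it is at most $-\theta/(2\epsilon^2)$. As $1\le I\le2$ on $[a,\theta]$, we get

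$$
W(v)\le La-\frac{\theta}{4\epsilon^2}(v-\epsilon)^+,\qquad v\in[a,\theta].
$$

On $[\theta,b]$, Step 2 gives $|W|\le L\epsilon^{-2}$. By (B.5) and (C.1),

$$
\dot T\le O(\epsilon^{-2})-\frac{\theta}{4\epsilon^2}\log\frac1\epsilon ,
$$

which is negative for small $\epsilon$. ∎

*Proof of Theorem 4.6.* Let $\mathcal O$ be the set of $(a,b,\nu_a,\nu_b,z)$ with $0<a<b<1$ for which (4.1) gives a type with $R>1$, $S>1$ and $\alpha>0$. This set is open. Each of its points describes a regular type whose problem is well posed at the cost level $e^T$.

Start from the solution in Lemma C.1. Keep $a$, $\mu$ and $S$ fixed, and increase $R$ and $\alpha$ slightly. The function $G$ crosses zero transversally at $b$, so $(b,\nu_a,\nu_b,z)$ varies continuously. Since $\dot T$ is continuous, we obtain a point of $\mathcal O$ with $\dot T<0$.

Now fix this type and let $a$ increase to $q_M$. By [9, Proposition A.2(a)], for $R,S>1$ and $q_M\in(0,1)$, the solution started at any $a\in(0,q_M)$ with $m(a)>0$ returns to $G=0$ at some $b\in(q_M,1)$. By the same result, its cost level tends to $1$ as $a\uparrow q_M$.

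The crossing at $b$ is transversal, so this gives a continuous path in $\mathcal O$ to a point with $T\le\log9$. At that point, Lemma B.4 and Proposition B.3 show that increasing $z$ increases $T$.

Suppose the theorem is false. Then two points of $\mathcal O$ which differ only in $z$ have different values of $T$. On each open box in $\mathcal O$, the continuous function $T$ is then strictly monotone in $z$, in one direction throughout the box. This direction is locally constant on $\mathcal O$, and hence constant along the path. But it is decreasing at the start of the path and increasing at the end, a contradiction. ∎

## References

[1] F. Black, Individual investment and consumption under uncertainty, in *Portfolio Insurance: A Guide to Dynamic Hedging* (D. L. Luskin, ed.), Wiley, 1988.

[2] J. H. Choi, M. Sîrbu and G. Žitković, Shadow prices and well-posedness in the problem of optimal investment and consumption with transaction costs, *SIAM J. Control Optim.* 51 (2013).

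[3] A. M. G. Cox, D. Hobson and J. Obłój, Utility theory front to back: inferring utility from agents' choices, *Int. J. Theor. Appl. Finance* 17 (2014).

[4] D. Cuoco and F. Zapatero, On the recoverability of preferences and beliefs, *Rev. Financ. Stud.* 13 (2000).

[5] M. H. A. Davis and A. R. Norman, Portfolio selection with transaction costs, *Math. Oper. Res.* 15 (1990).

[6] P. H. Dybvig and L. C. G. Rogers, Recovery of preferences from observed wealth in a single realization, *Rev. Financ. Stud.* 10 (1997).

[7] L. G. Epstein and S. E. Zin, Substitution, risk aversion, and the temporal behavior of consumption and asset returns: a theoretical framework, *Econometrica* 57 (1989).

[8] H. He and C.-F. Huang, Consumption-portfolio policies: an inverse optimal problem, *J. Econom. Theory* 62 (1994).

[9] M. Herdegen, D. Hobson and A. S. L. Tse, Portfolio optimization under transaction costs with recursive preferences, arXiv:2402.08387, version of February 2024.

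[10] D. Hobson, A. S. L. Tse and Y. Zhu, Optimal consumption and investment under transaction costs, *Math. Finance* 29 (2019).

[11] K. Janeček and S. E. Shreve, Asymptotic analysis for optimal investment and consumption with transaction costs, *Finance Stoch.* 8 (2004).

[12] N. R. Kocherlakota, Disentangling the coefficient of relative risk aversion from the elasticity of intertemporal substitution: an irrelevance result, *J. Finance* 45 (1990).

[13] Y. Melnyk, J. Muhle-Karbe and F. T. Seifried, Lifetime investment and consumption with recursive preferences and small transaction costs, *Math. Finance* 30 (2020).

[14] R. C. Merton, Lifetime portfolio selection under uncertainty: the continuous-time case, *Rev. Econom. Statist.* 51 (1969).

[15] L. D. W. Schmidt and A. A. Toda, Do you save more or less in response to bad news? A new identification of the elasticity of intertemporal substitution, MPRA Paper 78983 (2017).

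[16] L. E. O. Svensson, Portfolio choice with non-expected utility in continuous time, *Econom. Lett.* 30 (1989).

[17] S. Wang, The local recoverability of risk aversion and intertemporal substitution, *J. Econom. Theory* 59 (1993).
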